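\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}

\title{Near-Minimax Estimation of Max-Stable Random Vectors with Discrete Spectral Measure from Weakly Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the $d\times K$ loading matrix of a heavy-tailed linear factor model with pure variables, $K$ being unknown, from $n$ strongly mixing observations. With $k$ blocks of length $m$, pairwise bias $d_m$ and at most $s$ non-zero loadings per row, Boulin (2024) bounds the error by $\sqrt s\,(d_m+k^{-1/2})$, up to logarithms. For the same data generative process, and again up to logarithms, we obtain $k^{-1/2}+\sqrt s\,(d_m+n^{-1/2})$, and we lower the signal needed to recover the factors and the clusters from $d_m+k^{-1/2}$ to $d_m+k^{-1}+n^{-1/2}$. The procedure selects $m$ from the data and runs in polynomial time. When $d_m=O(m^{-\rho})$, lower bounds show that the estimation error is minimax optimal up to logarithms, for every $\rho>0$ and every sparsity $s\ge4$. For $\rho=1$ the error drops from $s^{1/2}n^{-1/3}$ to $\min(s^{1/6}n^{-1/3},n^{-1/4})$, and the smallest detectable loading from $n^{-1/3}$ to $n^{-1/2}$. The main tool is an estimator of the extremal correlation of block maxima whose error shrinks with the correlation itself.

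\medskip\noindent\textbf{Keywords:} Block maxima, Extremes, High dimensional estimation, Minimax rates, Soft clustering.
\end{abstract}

\section{Introduction}

The object of this paper is the non-negative $d\times K$ matrix $A$ in the linear factor model
\begin{equation}\label{eq:lfm}
\X=A\mathbf Z+\mathbf E .
\end{equation}
The latent factors $Z^{(1)},\dots,Z^{(K)}$ are asymptotically independent and regularly varying with index one, and the noise $\mathbf E$ has a lighter tail. Componentwise maxima of $\X$ are then attracted to a max-stable law whose spectral measure has one atom for each column of $A$. The sets $G_a=\{j:A_{ja}>0\}$ are overlapping clusters of variables that can be large together. The number $K$ is unknown, and $d$ and $K$ may exceed the sample size $n$. We work under the two usual structural conditions.

\medskip\noindent\textbf{Condition (i).} Each row of $A$ sums to one.

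\noindent\textbf{Condition (ii).} For each $a\in[K]$, the set $I_a=\{i:A_{ia}=1\}$ of pure variables is not empty.

\paragraph{Outline of the literature.}
In fixed dimension, $A$ or its spectral measure has been estimated by minimum distance \cite{EKS} and by spherical clustering \cite{JW}, and minimax bounds in Wasserstein distance are given in \cite{Zhang}. Pure variables were used in high dimension by Bing et al.\ \cite{Bing}, for models that have a covariance matrix.

Boulin \cite{B} brought this approach to extremes, and his is the work closest to ours. He cuts an exponentially mixing series into $k=\lfloor n/m\rfloor$ blocks, estimates the extremal correlations by the madogram \cite{CNP} of the block maxima, and locates the pure variables by a maximum clique search. Let $d_m$ be the largest bias of a pairwise extremal correlation at block length $m$, and let $s$ be the largest number of non-zero entries in a row of $A$. His main theorem \cite[Section 4.2]{B} states that, with high probability,
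\begin{equation}\label{eq:old}
L_2(\hat A,A)\le4\sqrt s\,\delta,\qquad
\delta=d_m+C\Big(\sqrt{\tfrac{\ln(kd)}{k}}+\tfrac{\ln k\,\ln\ln k\,\ln(kd)}{k}\Big),
\end{equation}
and that loadings above $2\delta$ are detected. It requires a strong signal condition: every non-pure row has two entries above $2\delta$. If $d_m=O(m^{-\rho})$, the best $m$ gives the rate $\sqrt s\,n^{-\rho/(2\rho+1)}$, up to logarithms.

Boulin and B\"ucher \cite{BB25} treat independent observations by threshold exceedances. They also use a maximum clique, and their tolerance is again a bias plus $\sqrt{\ln(d)/k}$, with $k$ now the number of exceedances. In \cite{BB26} they allow dependent factors and avoid the clique search by means of the tail pairwise dependence matrix, still for independent observations.

\paragraph{Our contribution.}
The factor $\sqrt{s/k}$ in \eqref{eq:old} arises because the empirical madogram fluctuates at order $k^{-1/2}$ even for an independent pair. We construct another estimator of the same pre-asymptotic correlation $\chi_m$. Up to logarithms its error is $\sqrt{\chi_m/k}+k^{-1}+n^{-1/2}$ (Theorem~\ref{thm:conc}). Since the target is unchanged, no new assumption on the bias is needed. Since the rows of $A$ sum to one, the leading errors in a row have Euclidean norm of order $k^{-1/2}$, whatever $s$ is. This improves all three conclusions of the main theorem of \cite{B}: the error bound, support recovery and cluster recovery (Theorem~\ref{thm:A}). The signal condition is weakened as well, and it disappears when $s$ is not too large (Theorem~\ref{thm:KI}).

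For $d_m=O(m^{-\rho})$, Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower} show that the minimax rate is, up to logarithms,
\begin{equation}\label{eq:psi}
\psi=\min\Big\{s^{\frac1{4\rho+2}}\,n^{-\frac{\rho}{2\rho+1}}+\sqrt{\frac sn},\ \ n^{-\rho_*/2}\Big\},
\qquad \rho_*=\min\Big\{\frac{\rho}{\rho+1},\frac12\Big\}.
\end{equation}
Loadings are detected down to $n^{-\rho_*}$ instead of $n^{-\rho/(2\rho+1)}$. This gains a power of $n$ for every $\rho>0$, even when $s$ is bounded.

The estimator extrapolates from two short block lengths to the length $m$. Product approximations of this kind go back to Naus \cite{Naus} for scan statistics, and were analysed for maxima of $1$-dependent sequences by Haiman \cite{Haiman} and Am\u arioarei \cite{Am}. We prove the version needed under strong mixing, and show that with unknown margins the sampling error of the extrapolation is controlled by the madogram alone.

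\paragraph{Notations.}
We write $[d]=\{1,\dots,d\}$, $I=\bigcup_aI_a$, $\mathcal I=\{I_a\}_a$ and $\mathcal G=\{G_a\}_a$. The loss is
\[
L_2(A',A)=\min_P\max_{j\in[d]}\|(A'P-A)_{j\cdot}\|_2,
\]
where $P$ ranges over the permutation matrices. It is infinite if the numbers of columns differ. Throughout, $n\ge3$, $d\ge2$ and $\Lambda=\ln(nd)$. From now on $C$ is an absolute constant that may change from line to line.

\section{Identifiability}\label{sec:id}

Under Condition (i), the extremal correlations of \eqref{eq:lfm} are \cite[Theorem 1]{B}
\begin{equation}\label{eq:chi}
\chi(i,j)=\sum_{a=1}^KA_{ia}\wedge A_{ja}.
\end{equation}
In \cite{B} the pure variables are characterised through maximum cliques, as are the initial nodes of a recursive max-linear model in \cite{GKO}. Looking at triples of variables is enough.

\begin{theorem}\label{thm:id}
Assume Conditions (i)--(ii). Then $i\in I$ if and only if there are no $j,l\in[d]$ with $\chi(i,j)>0$, $\chi(i,l)>0$ and $\chi(j,l)=0$. Moreover, $A_{ja}=\chi(i,j)$ for all $i\in I_a$ and $j\in[d]$.
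\end{theorem}

In other words, the pure variables are the simplicial vertices of the graph of asymptotically dependent pairs. Simplicial vertices play a similar role for directed acyclic graphs in \cite{TIL}.

With noisy correlations, a row looks pure when its second largest entry is small. Let $A_j^{(1)}\ge A_j^{(2)}$ be the two largest entries of row $j$, with $A_j^{(2)}=0$ if $K=1$. The mass that such a row can hide is
\[
\eta(x)=\max\{1-A_j^{(1)}:\ j\in[d],\ A_j^{(2)}\le x\},\qquad x\ge0 .
\]
We always have $\eta(x)\le sx$. The strong signal condition of \cite{B} gives $\eta(2\delta)=0$.

\section{Estimation}\label{sec:est}

Let $(\X_t,t\in\mathbb Z)$ be strictly stationary with continuous margins, observed at $t=1,\dots,n$. Let $F_m^{(j)}$ be the distribution function of $\max_{t\in[m]}X_t^{(j)}$. Let $C_m$ be the copula of these $d$ maxima, with bivariate margins $C_m^{(i,j)}$.

\begin{definition}[Data generative process]\label{def:dgp}
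For a matrix $A$ satisfying Conditions (i)--(ii) and all $\mathbf x\in[0,\infty)^d$,
\[
\lim_{m\to\infty}C_m(e^{-x_1},\dots,e^{-x_d})=\exp\Big\{-\sum_{a=1}^K\max_{j\in[d]}A_{ja}x_j\Big\}.
\]
\end{definition}

This is the process of \cite{B}, except that we do not require $C_m$ to be positive quadrant dependent. Let $\phi(x)=3-1/x$ on $[1/3,1/2]$, with $\phi=0$ to the left of this interval and $\phi=1$ to its right. The function $\phi$ is $9$-Lipschitz. Put
\[
D_m(i,j)=\int_0^1C_m^{(i,j)}(u,u)\,du,\qquad \chi_m(i,j)=\phi(D_m(i,j)),\qquad d_m=\max_{i\ne j}|\chi_m(i,j)-\chi(i,j)| ,
\]
and $\bar d_m=\max_{m\le m'\le n}d_{m'}$. The madogram equals $1/2-D_m$, so under the assumptions of \cite{B} these are exactly the $\chi_m$ and $d_m$ used there.

Let $\alpha(h)$ be the supremum of $|\P(E\cap F)-\P(E)\P(F)|$ over $E\in\sigma(\X_t,t\le0)$ and $F\in\sigma(\X_t,t\ge h)$. We assume that we are given an integer $r\ge1$ with
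\begin{equation}\label{eq:mix}
\alpha(r)\le(nd)^{-12}.
\end{equation}
Under the assumption $\alpha(h)\le e^{-2ch}$ of \cite{B}, one can take $r=\lceil6\Lambda/c\rceil$. Our bounds involve
\[
\beta_m=\frac{\Lambda m}{n},\qquad \gamma=\ln(n)\sqrt{\frac{r\Lambda}{n}},\qquad \tau_m=\bar d_m+\beta_m+\gamma .
\]
Thus $\beta_m\le\Lambda/k$, and under exponential mixing $\gamma$ is $n^{-1/2}$ up to logarithms.

\subsection{Estimation of the extremal correlations}

For $h\ge1$ let $k_h=\lfloor n/(h+r)\rfloor$. The \emph{$h$-blocks} are the sets $(l-1)(h+r)+[h]$, $l\in[k_h]$. Set
\[
N=\lceil5\ln n\rceil,\qquad \ell=Nr,\qquad m_0=1600\,\ell\ln(2n).
\]
Fix $m\in[n]$ and $i\neq j$. If $k_m=0$, put $\tilde\chi_m(i,j)=0$. Otherwise let $\hat F_m^{(j)}$ be the empirical distribution function of the maxima of $X^{(j)}$ over the $m$-blocks, and put $\hat U_t^{(j)}=\hat F_m^{(j)}(X_t^{(j)})$. Let $\hat H_h^{ij}(u)$ be the proportion of $h$-blocks on which $\hat U_t^{(i)}\vee\hat U_t^{(j)}\le u$ for all $t$. Define
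\[
\hat\Gamma_h=\frac{\hat H_h^{ij}}{\hat H_h^{ii}\hat H_h^{jj}},\qquad \lambda=\frac{m-\ell}{2\ell},\qquad
\tilde C(u)=\begin{cases}\hat H_m^{ij}(u),&m<m_0,\\[2pt]
\min\{u,\ u^2\,\hat\Gamma_\ell(u)^{1-\lambda}\,\hat\Gamma_{3\ell}(u)^{\lambda}\},&m\ge m_0.\end{cases}
\]
In the second case we set $\tilde C(u)=0$ if one of the proportions vanishes. The estimator at block length $m$ is
\[
\tilde\chi_m(i,j)=\phi(\tilde D),\qquad \tilde D=\int_0^1\tilde C(u)\,du .
\]

We choose the block length for each pair by Lepski's method \cite{Lepski}. With $c_0$ the constant of Theorem~\ref{thm:conc}, let
\[
e_m(x)=\sqrt{c_0\beta_mx}+c_0(\beta_m+\gamma),\qquad
\mathcal C_m=\{x\in[0,1]:|\tilde\chi_m(i,j)-x|\le3e_m(x)\}.
\]
Each $\mathcal C_m$ is a closed interval, and $\mathcal C_n=[0,1]$. Take the smallest $m$ for which $\mathcal C_m\cap\dots\cap\mathcal C_n$ is not empty, and let $\hat\chi(i,j)$ be the smallest point of this intersection. Put $\hat\chi(i,i)=1$.

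\subsection{Estimation of $I$ and $\mathcal I$}

Fix a threshold $\kappa>0$. Let $\hat I$ be the set of those $i$ for which no pair $j,l\in[d]$ satisfies
\[
\hat\chi(i,j)>5\kappa,\qquad\hat\chi(i,l)>5\kappa,\qquad\hat\chi(j,l)\le\kappa .
\]
Join $i,i'\in\hat I$ by an edge when $\hat\chi(i,i')>1/2$. The connected components form $\hat{\mathcal I}=\{\hat I_1,\dots,\hat I_{\hat K}\}$.

\subsection{Estimation of the allocation matrix $A$ and soft clusters}

A group $\hat I_a$ may contain variables that are only nearly pure. We therefore take a minimum over the group rather than an average:
\[
v_{ja}=\min_{i\in\hat I_a}\hat\chi(i,j),\qquad j\in[d],\ a\in[\hat K].
\]
The row $\hat A_{j\cdot}$ is the Euclidean projection of $v_{j\cdot}$ onto the unit simplex of $\mathbb R^{\hat K}$. A sparse estimator and the clusters are given by
\[
\check A_{ja}=v_{ja}\one\{v_{ja}>\kappa\},\qquad \hat G_a=\{j:\check A_{ja}>0\}.
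\]
The functions $\hat H_h^{ij}$ are constant between consecutive multiples of $1/k_m$, so $\tilde D$ is a finite sum. The search over triples takes $O(d^3)$ operations. The whole procedure is thus polynomial in $n$ and $d$.

\section{Statistical guarantees}\label{sec:stat}

We begin with the concentration inequality on which all upper bounds rest. Part (a) does not use the factor model.

\begin{theorem}\label{thm:conc}
There are absolute constants $c_0,c_1\ge1$ such that, under \eqref{eq:mix}, the following hold on an event $\mathcal E$ with $\P(\mathcal E)\ge1-(nd)^{-4}$, for all $m\in[n]$ and all $i\ne j$.
\begin{enumerate}
\item[(a)] $|\tilde\chi_m(i,j)-\chi_m(i,j)|\le\sqrt{c_0\beta_m\,\chi_m(i,j)}+c_0(\beta_m+\gamma)$.
\item[(b)] Under Definition~\ref{def:dgp}, $|\hat\chi(i,j)-\chi(i,j)|\le\sqrt{c_1\beta_m\,\chi(i,j)}+c_1\tau_m$.
\end{enumerate}
\end{theorem}

\subsection{Statistical guarantees for $\hat K$, $\hat I$ and $\hat{\mathcal I}$}\label{sec:KI}

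We replace the strong signal condition by the following weak one.

\medskip\noindent\textbf{Condition (WSC).} $\ 2c_1\min_{m\in[n]}\tau_m\le\kappa\le1/8\ $ and $\ \eta:=\eta(8\kappa)\le1/8$.

\medskip\noindent
If $64s\kappa\le1$, the second requirement holds automatically, so that no signal condition is needed. If every non-pure row has two entries above $8\kappa$, it holds with $\eta=0$, for any $s$.

\begin{theorem}\label{thm:KI}
Assume Definition~\ref{def:dgp}, \eqref{eq:mix} and (WSC). On $\mathcal E$ we have $\hat K=K$ and, after a permutation of the labels,
\[
I_a\subseteq\hat I_a\subseteq\{i:A_{ia}\ge1-\eta\},\qquad a\in[K].
\]
In particular, $\hat{\mathcal I}=\mathcal I$ if $\eta=0$.
\end{theorem}

\subsection{Statistical guarantees for $\hat A$}\label{sec:A}

The following theorem is our main result. Labels are permuted as in Theorem~\ref{thm:KI}.

\begin{theorem}\label{thm:A}
Assume the conditions of Theorem~\ref{thm:KI}. For an absolute constant $c_2$, the following hold with probability at least $1-(nd)^{-4}$.
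\begin{enumerate}
\item[(a)] Error bounds:
\begin{align*}
L_2(\hat A,A)&\le c_2\min_{m\in[n]}\Big[\sqrt{\frac{\Lambda m}{n}}+\min\Big\{\sqrt s\,(\bar d_m+\gamma),\ \sqrt{\bar d_m+\gamma}\Big\}\Big]+\eta,\\
L_2(\check A,A)&\le c_2\min_{m\in[n]}\Big[\sqrt{\frac{\Lambda m}{n}}+\sqrt s\,(\tau_m\vee\kappa)\Big]+\eta .
\end{align*}
\item[(b)] Support recovery: $\{(j,a):A_{ja}>3\kappa\}\subseteq\operatorname{supp}(\check A)\subseteq\operatorname{supp}(A)$.
\item[(c)] Cluster recovery: the clusters $\hat G_a$ contain no false positive, and the total false negative proportion satisfies
\[
\frac{\sum_a|G_a\setminus\hat G_a|}{\sum_a|G_a|}\le\frac{\#\{(j,a):0<A_{ja}\le3\kappa\}}{\#\{(j,a):A_{ja}>0\}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The proofs of Theorems~\ref{thm:KI} and~\ref{thm:A} use only the inequality of Theorem~\ref{thm:conc}(b). By \eqref{eq:fixed} below, they also apply to $\tilde\chi_m$ for one fixed $m$, with $d_m$ in place of $\bar d_m$ and no minimum over $m$. This gives
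\[
L_2(\hat A,A)\le c_2\{\sqrt{\Lambda/k}+\sqrt s\,(d_m+\gamma)\}+\eta,
\]
which is the form to compare with \eqref{eq:old}.
\end{remark}

\begin{remark}
In \cite{B}, a row is thresholded and then projected onto the simplex over the surviving coordinates. We keep the two operations apart because their composition can fail for rows with many small entries. Take the row $(\frac14,\frac14,\frac\delta2,\dots,\frac\delta2)$ with $1/\delta$ small entries, and exact correlations. The output is $(\frac12,\frac12,0,\dots,0)$, whose error exceeds $1/3$, while $4\sqrt s\delta\to0$ as $\delta\to0$. Theorem~\ref{thm:A} covers such rows.
\end{remark}

\begin{corollary}\label{cor:rate}
Assume Definition~\ref{def:dgp}, $\alpha(h)\le e^{-2ch}$ for all $h\ge1$, and $d_m\le Bm^{-\rho}$ for all $m\ge1$. Take $r=\lceil6\Lambda/c\rceil$ and put $\tau^*=(\Lambda/n)^{\rho/(\rho+1)}+\gamma$. There is $c_3\geq1$, depending only on $B$, with the following property. If $c_3\tau^*\le\kappa\le1/8$ and $\eta=\eta(8\kappa)\le1/8$, then with probability at least $1-(nd)^{-4}$ the conclusions of Theorems~\ref{thm:KI} and~\ref{thm:A} hold, and
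\[
L_2(\hat A,A)\le c_3\min\Big\{s^{\frac1{4\rho+2}}\Big(\frac\Lambda n\Big)^{\frac\rho{2\rho+1}}+\sqrt s\,\gamma,\ \sqrt{\tau^*}\Big\}+\eta .
\]
\end{corollary}

Since $\gamma=O(\Lambda^2n^{-1/2})$, the bound is $O(\Lambda^2\psi)+\eta$, with $\psi$ as in \eqref{eq:psi}. With $\kappa=c_3\tau^*$, the clusters are recovered exactly once the non-zero loadings exceed a level of order $\Lambda^2n^{-\rho_*}$.

\subsection{Lower bounds}\label{sec:lower}

Let $\mathcal P$ be the class of processes that satisfy the three assumptions in the first sentence of Corollary~\ref{cor:rate}, and whose matrix $A$ has at most $s$ non-zero entries per row and two entries of size at least $1/4$ in each non-pure row. On $\mathcal P$ the choice $\kappa=1/40$ gives $\eta=0$. So $\hat A$ attains the rate $\Lambda^2\psi$ without knowledge of $s$, $\rho$ or $B$, as soon as $c_3\tau^*\le1/40$.

\begin{theorem}\label{thm:lower}
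Let $4\le s<d$ and $\rho,B>0$. There is $c_4>0$, depending only on $\rho$ and $B$, such that the following hold, the infima being over all estimators.
\begin{enumerate}
\item[(a)] $\inf_{\hat A}\sup_{\mathcal P}\P\{L_2(\hat A,A)\ge c_4\psi/\sqrt{\ln n}\}\ge1/8$.
\item[(b)] Let $\mathcal P(x)\subseteq\mathcal P$ be the subclass whose non-zero loadings are all at least $x$. Then
\[
\inf_{\hat{\mathcal G}}\sup_{\mathcal P(x)}\P\{\hat{\mathcal G}\ne\mathcal G\}\ge1/4
\]
for $x=c_4n^{-\rho/(\rho+1)}$. If $s\ge\sqrt{n\ln n}/c_4$, this also holds for $x=c_4/\sqrt{n\ln n}$.
\end{enumerate}
\end{theorem}

The processes in the proof are independent in time, with standard Fr\'echet margins and positive quadrant dependent $C_m$. They satisfy all the assumptions of \cite{B} whenever $\delta<1/8$.

\section{Discussion}

We have found the powers of $n$ and $s$ in the minimax risk over $\mathcal P$. For moderate $s$ the same rate holds with no signal condition at all. For instance, if $\rho=1$, $s\le n^{1/5}$ and $\kappa=c_3\tau^*$, then $\eta\le8s\kappa=O(\Lambda^2\psi)$. We do not know whether the term $\eta$ is optimal for larger $s$.

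The upper and lower bounds differ by a power of $\ln(nd)$. For $\rho>1$, the detection level $n^{-1/2}$ is shown to be optimal only when rows may have about $\sqrt{n\ln n}$ non-zero entries. The lower bounds concern the class defined by the pairwise bias $d_m$, and faster rates may be possible if \eqref{eq:lfm} holds exactly with a specified noise. Finally, our constants, in particular $m_0$ and $c_0$, were chosen for the proofs. We have not studied the procedure numerically.

\appendix

\section{Proof of Section~\ref{sec:id}}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
If $i\in I_a$, then \eqref{eq:chi} gives $\chi(i,j)=A_{ja}$. Hence $\chi(j,l)\ge A_{ja}\wedge A_{la}=\chi(i,j)\wedge\chi(i,l)$, and no such pair exists. If $i\notin I$, then $A_{ia}>0$ and $A_{ib}>0$ for some $a\ne b$, and any $j\in I_a$ and $l\in I_b$ form such a pair.
\end{proof}

\section{Proof of Theorem~\ref{thm:conc}}

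Write $\alpha=\alpha(r)$. We first prove two lemmata.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\mathcal B\subseteq\mathbb R^d$ be a Borel set and $P_t=\P\{\X_1\notin\mathcal B,\dots,\X_t\notin\mathcal B\}$. Suppose that $3\ell\le n$ and $P_{3\ell}\ge0.99$. Then
\[
|P_t-Q_t|\le\frac5n\quad\text{for }\ell\le t\le n,\qquad\text{where }Q_t=P_\ell\Big(\frac{P_{3\ell}}{P_\ell}\Big)^{(t-\ell)/(2\ell)} .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:second}
|P_{t+1}P_{t-1}-P_t^2|\le2n^{-5},\qquad t>\ell .
\end{equation}
For $l\in[N]$, let $b_l$ be the indicator that $\mathcal B$ is visited at some time in $((l-1)r,lr]$, and put $b_S=\prod_{l\in S}b_l$. Let $f$, $g$ and $g'$ be the indicators that $\mathcal B$ is not visited at time $0$, during $(\ell,t-1]$ and during $(\ell,t]$, respectively. With $Y=\prod_l(1-b_l)$, stationarity gives
\[
P_{t+1}=\E[fYg'],\qquad P_{t-1}=\E[Yg],\qquad P_t=\E[fYg]=\E[Yg'].
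\]
Expanding $Y$, we obtain
\[
P_{t+1}P_{t-1}-P_t^2=\sum_{S,S'\subseteq[N]}(-1)^{|S|+|S'|}\big\{\E[fb_Sg']\,\E[b_{S'}g]-\E[fb_Sg]\,\E[b_{S'}g']\big\}.
\]

Suppose that $S\cup S'\ne[N]$, and let $l$ be the first index outside the union. Exchange the parts of $S$ and $S'$ that lie to the right of $l$, and call the result $(T,T')$. This tail swap is an involution that preserves $S\cup S'$ and $|S|+|S'|$. None of the four expectations in
\[
\E[fb_Sg']\,\E[b_{S'}g]-\E[fb_Tg]\,\E[b_{T'}g']
\]
involves the $l$th interval, so each factorises across that interval with an error of at most $\alpha$. After factorisation the two products coincide. The displayed difference is therefore at most $4\alpha$ in absolute value.

There remain $3^N$ pairs with $S\cup S'=[N]$. We have $\E b_l\le1/100$, and $S$ contains at least $|S|/2$ indices of equal parity. Peeling these off one at a time gives $\E b_S\le10^{-|S|}+2\alpha$. For such a pair both products thus lie in $[0,10^{-N}+5\alpha]$. Altogether the sum is at most $0.3^N+5\cdot4^N\alpha$ in absolute value. Since $0.3^N\le n^{-5}$ and $4^N\le4n^7$, \eqref{eq:second} follows from \eqref{eq:mix}.

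Let $t_0$ be the first $t\le n$ with $P_t<1/n$, or $t_0=n$ if there is none. Then $t_0\ge3\ell$. By \eqref{eq:second}, $|\ln(P_{t+1}P_{t-1}/P_t^2)|\le4n^{-3}$ for $\ell<t<t_0$. As $\ln Q_t$ is affine, any two increments of $t\mapsto\ln(P_t/Q_t)$ on $[\ell,t_0]$ differ by at most $4n^{-2}$. This function vanishes at $\ell$ and at $3\ell$, so every increment is at most $4n^{-2}$ in absolute value. Hence $|P_t-Q_t|\le|\ln(P_t/Q_t)|\le4/n$ on $[\ell,t_0]$. For $t_0<t\le n$, monotonicity gives $P_t<1/n$ and $Q_t\le Q_{t_0}\le5/n$.
\end{proof}

For a given $m$, put $U_t^{(j)}=F_m^{(j)}(X_t^{(j)})$. Consider the block statistics
\[
\max_{t\in[h]}X_t^{(j)}\quad(h=m),\qquad\quad
\max_{t\in[h]}U_t^{(i)}\wedge\max_{t\in[h]}U_t^{(j)}\quad(h\in\{m,\ell,3\ell\}),
\]
for $m\in[n]$, $i,j\in[d]$ and $k_h\ge1$, the case $i=j$ included. For such a statistic $Y$, let $\hat\P$ be its empirical law over the $h$-blocks. Let $\mathcal E$ be the event that, for every such $Y$ and every half-line $H$,
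\begin{equation}\label{eq:E}
\big|\hat\P\{Y\in H\}^{1/2}-\P\{Y\in H\}^{1/2}\big|\le4\sqrt{\Lambda/k_h}.
\end{equation}

\begin{lemma}\label{lem:E}
$\P(\mathcal E)\ge1-(nd)^{-4}$.
\end{lemma}

\begin{proof}
Fix $Y$ and $H$, and consider the indicators of $\{Y\in H\}$ on the successive blocks. They are binary and separated by gaps of length $r$. The joint law of one of them and its predecessors is therefore within $2\alpha$, in total variation, of the product of the two laws. So the whole sequence is within $2n\alpha$ of an independent one.

For the mean $\hat p$ of $k$ independent Bernoulli($p$) variables, $\P\{|\sqrt{\hat p}-\sqrt p|>x\}\le2e^{-kx^2}$ \cite{Ok}. This is Chernoff's bound combined with $\mathrm{KL}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$. Thus \eqref{eq:E} holds with $3$ in place of $4$, except with probability $2(nd)^{-9}+2n\alpha\le3(nd)^{-9}$.

Take the open and closed half-lines whose endpoint is an $l/n$-quantile of $Y$, $l\in[n-1]$, together with $\emptyset$ and $\mathbb R$. These are at most $4n$ sets. Every half-line lies between two of them whose probabilities differ by at most $1/n$. Passing to all half-lines therefore costs $n^{-1/2}\le\sqrt{\Lambda/k_h}$. There are at most $4nd^2$ statistics, so $\P(\mathcal E^c)\le48(nd)^{-7}\le(nd)^{-4}$.
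\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}(a)]
Work on $\mathcal E$, fix $m$, $i$ and $j$, and drop $(i,j)$ from the notation. If $k_m=0$, then $m>n/2$ or $r>n/2$, and the claim is trivial for $c_0$ large. So let $k_m\ge1$. Since $\phi$ is Lipschitz, it suffices to bound $|\tilde D-D_m|$.

Suppose that $m<m_0$. Then $1-\tilde D$ is the average over the $m$-blocks of $\max_t(\hat U_t^{(i)}\vee\hat U_t^{(j)})$, while $1-D_m=\E\max_{t\in[m]}(U_t^{(i)}\vee U_t^{(j)})$. By \eqref{eq:E}, replacing $\hat U$ by $U$ costs at most $8\sqrt{\Lambda/k_m}$. Writing $x\vee y=x+y-x\wedge y$ and integrating \eqref{eq:E} over the level, we get $|\tilde D-D_m|\le32\sqrt{\Lambda/k_m}$. This is at most $C\gamma$, because $m+r\le Cr\ln^2n$.

From now on $m\ge m_0$. Put
\[
\epsilon=8\sqrt{\beta_m},\qquad\omega=\ell/m,\qquad\sigma^2=\chi_m+\omega+\epsilon^2,\qquad\zeta(z)=\ln(2/z^2).
\]
We may assume $\epsilon\le1/4$, since the claim is trivial otherwise. Note that
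\[
\epsilon^2\ge\frac{64}n,\qquad \frac1{3\omega}\le\lambda\le\frac1{2\omega},\qquad \omega\zeta(z)\le\frac1{1600}\quad\text{for }z\in[\epsilon,1].
\]
We shall prove that $|\tilde D-D_m|\le C\epsilon\sigma$. This gives the claim, because $\epsilon\sqrt\omega=8\sqrt{\Lambda\ell/n}\le C\gamma$.

\emph{Step 1: exceedances in short blocks are rare.}
For $h\in\{\ell,3\ell\}$, let $p_h(z)$ and $q_h(z)$ be the probabilities of $\{\max_{t\in[h]}U_t^{(i)}>z^2\}$ and $\{\max_{t\in[h]}U_t^{(j)}>z^2\}$, and let $w_h(z)$ be the probability of their intersection. These functions are non-increasing and vanish for $z\ge1$.

Let $z\in[\epsilon,1]$. The set $[m]$ contains $M=\lfloor m/(4\ell)\rfloor\ge1/(8\omega)$ intervals of length $3\ell$ separated by gaps of length $\ell$. As $\max_{t\in[m]}U_t^{(i)}$ is uniform, $z^2\le(1-p_{3\ell}(z))^M+M\alpha$. Moreover $M\alpha\le z^2/2$. The same holds for $q_{3\ell}$, and therefore
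\begin{equation}\label{eq:small}
p_h(z)\vee q_h(z)\le8\omega\zeta(z)\le1/200,\qquad z\in[\epsilon,1].
\end{equation}

\emph{Step 2: the extrapolation has negligible bias.}
Define
\[
g(p,q,w)=\ln\frac{1-p-q+w}{(1-p)(1-q)},\qquad R=(1-\lambda)\,g(p_\ell,q_\ell,w_\ell)+\lambda\, g(p_{3\ell},q_{3\ell},w_{3\ell}).
\]
By \eqref{eq:small}, Lemma~\ref{lem:extra} applies with $t=m$ to exceedances of $z^2$ by $U^{(i)}$, by $U^{(j)}$, and by either of them. Call the three extrapolated values $Q^i$, $Q^j$ and $Q^{ij}$. They are within $5/n$ of $z^2$, $z^2$ and $C_m(z^2,z^2)$, and $e^R=Q^{ij}/(Q^iQ^j)$. Since $z^2\ge64/n$, we have $|z^4/(Q^iQ^j)-1|\le C/(nz^2)$ and $Q^{ij}\le2z^2$. Hence
\begin{equation}\label{eq:bias}
|z^4e^{R(z)}-C_m(z^2,z^2)|\le C/n,\qquad z\in[\epsilon,1].
\end{equation}
For $\bar p\le1/4$, on the convex set $\{0\le w\le p\wedge q,\ p\vee q\le\bar p\}$ we have
\begin{equation}\label{eq:g}
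|g-w|\le6\bar p^2,\qquad|\partial_wg|\le2,\qquad|\partial_pg|\vee|\partial_qg|\le3\bar p .
\end{equation}
The first bound uses $|\ln(1-x)+x|\le x^2$ on $[0,1/2]$. The last uses $\partial_pg=-(q-w)/\{(1-p)(1-p-q+w)\}$.

\emph{Step 3: the madogram controls joint exceedances.}
The first and last thirds of a block of length $3\ell$ are separated by a gap of length $\ell$. So $w_{3\ell}\ge2w_\ell-w_\ell^2-\alpha\ge\frac32w_\ell-\alpha$, and thus $w_{3\ell}-w_\ell\ge w_{3\ell}/3-\alpha$. By \eqref{eq:small} and \eqref{eq:g}, $R\ge\lambda(w_{3\ell}-w_\ell)-C\omega\zeta^2$. Put $W=w_{3\ell}/\omega$. Since $\lambda\alpha\le\omega$, we obtain
\begin{equation}\label{eq:W}
0\le W\le9R+C\omega\zeta^2\quad\text{on }[\epsilon,1].
\end{equation}
In particular, the negative part of $R$ satisfies $R_-\le C\omega\zeta^2$. Substituting $u=z^2$ and using \eqref{eq:bias},
\[
2\int_\epsilon^1z^5(e^R-1)\,dz\le D_m-\tfrac13+\epsilon^6+C/n\le\chi_m/6+C\epsilon^2 .
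\]
As $e^{R_+}-1\le e^R-1+R_-$, it follows that
\begin{equation}\label{eq:expR}
\int_\epsilon^1z^5(e^{R_+}-1)\,dz\le C\sigma^2 .
\end{equation}
For $x\ge0$ and $\vartheta>0$ we have $x\le\ln_+(1/\vartheta)+\vartheta(e^x-1)$. This is clear if $\vartheta\ge1$, and otherwise it follows from $x+\ln\vartheta\le\vartheta e^x-1$. Take $x=R_+(z)$ and $\vartheta=z^3/\sigma$. Then \eqref{eq:expR} gives
\[
\int_\epsilon^1z^2R_+\,dz\le\int_0^\infty z^2\ln_+(\sigma/z^3)\,dz+C\sigma=\sigma/3+C\sigma .
\]
Combining this and \eqref{eq:expR} with \eqref{eq:W}, and using $\omega\le\sigma^2\le2$, we get
\begin{equation}\label{eq:Wint}
\int_\epsilon^1z^5W\,dz\le C\sigma^2,\qquad\int_\epsilon^1z^2W\,dz\le C\sigma .
\end{equation}

\emph{Step 4: sampling error with estimated margins.}
Let $f$ be one of $p_h,q_h,w_h$, and let $\hat f$ be the corresponding proportion of $h$-blocks, computed from $\hat U$. We have $k_m\ge n/(4m)$ and $k_h\ge n/(8\ell)$. By \eqref{eq:E}, the square roots of $\hat U_t$ and $U_t$ differ by at most $\epsilon$ in each coordinate. A second use of \eqref{eq:E} then gives, for $z\in[2\epsilon,1]$,
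\[
\sqrt{f(z+\epsilon)}-2\epsilon\sqrt\omega\le\sqrt{\hat f(z)}\le\sqrt{f(z-\epsilon)}+2\epsilon\sqrt\omega .
\]
Consequently $\hat f(z)\le2f(z-\epsilon)+8\epsilon^2\omega$, and
\begin{equation}\label{eq:fhat}
|\hat f(z)-f(z)|\le f(z-\epsilon)-f(z+\epsilon)+4\epsilon\sqrt{\omega f(z-\epsilon)}+4\epsilon^2\omega .
\end{equation}
Let $\nu\in\{2,3\}$. Shifting the variable of integration,
\begin{align*}
\int_{2\epsilon}^1z^\nu\{f(z-\epsilon)-f(z+\epsilon)\}\,dz
&\le\int_\epsilon^1\big\{(z+\epsilon)^\nu-(z-\epsilon)^\nu\one\{z\ge3\epsilon\}\big\}f(z)\,dz\\
&\le16\epsilon\int_\epsilon^1z^{\nu-1}f(z)\,dz .
\end{align*}
Also $z\le2(z-\epsilon)$ for $z\ge2\epsilon$. So \eqref{eq:fhat} yields
\begin{equation}\label{eq:fint}
\int_{2\epsilon}^1z^\nu|\hat f-f|\,dz\le C\epsilon\Big\{\int_\epsilon^1z^{\nu-1}f\,dz+\int_\epsilon^1z^\nu\sqrt{\omega f}\,dz+\epsilon\omega\Big\}.
\end{equation}
For $f=w_h\le\omega W$ and $\nu=3$, the right side is at most $C\epsilon\omega\sigma$, by \eqref{eq:Wint} and the Cauchy--Schwarz inequality. For $f\in\{p_h,q_h\}$ and $\nu=2$, it is at most $C\epsilon\omega$, by \eqref{eq:small}.

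\emph{Step 5: conclusion.}
Let $z\in[2\epsilon,1]$. Since $\zeta(z-\epsilon)\le3\zeta(z)$, the numbers $p_h,q_h,\hat p_h,\hat q_h$ at $z$ are all at most $\bar p=49\omega\zeta(z)<1/4$. Define $\hat R$ as $R$, with $\hat p_h,\hat q_h,\hat w_h$ in place of $p_h,q_h,w_h$. Then $\tilde C(z^2)=\min\{z^2,z^4e^{\hat R(z)}\}$, and \eqref{eq:g} gives
\[
|\hat R-R|\le C\sum_{h\in\{\ell,3\ell\}}\big\{\omega^{-1}|\hat w_h-w_h|+\zeta\,|\hat p_h-p_h|+\zeta\,|\hat q_h-q_h|\big\}.
\]
As $z^3\zeta(z)\le Cz^2$, Step 4 shows that $\int_{2\epsilon}^1z^3|\hat R-R|\,dz\le C\epsilon\sigma$.

The map $x\mapsto\min\{u,u^2e^x\}$ is $u$-Lipschitz, and both $\tilde C(u)$ and $C_m(u,u)$ lie in $[0,u]$. Splitting the integral at $u=4\epsilon^2$ and using \eqref{eq:bias},
\[
|\tilde D-D_m|\le8\epsilon^4+\frac Cn+2\int_{2\epsilon}^1z^3|\hat R-R|\,dz\le C\epsilon\sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}(b)]
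We use $e_m(x)\le e_m(y)+\sqrt{c_0\beta_m|x-y|}$ and $c_0\beta_m\le e_m(y)$. By part (a),
\begin{equation}\label{eq:fixed}
|\tilde\chi_m-\chi|\le d_m+e_m(\chi)+\sqrt{c_0\beta_md_m}\le\tfrac32\{d_m+e_m(\chi)\}.
\end{equation}
Let $m^*$ be the smallest $m$ with $\bar d_m\le e_m(\chi)$. It exists because $e_n\ge1$. By \eqref{eq:fixed} and monotonicity, $\chi\in\mathcal C_m$ for all $m\ge m^*$. Hence $\hat\chi\in\mathcal C_{m^*}$, and
\[
|\hat\chi-\chi|\le3e_{m^*}(\hat\chi)+3e_{m^*}(\chi)\le6e_{m^*}(\chi)+\tfrac12|\hat\chi-\chi|+\tfrac92c_0\beta_{m^*}.
\]
So $|\hat\chi-\chi|\le21e_{m^*}(\chi)$. If $m\ge m^*$, then $e_{m^*}(\chi)\le e_m(\chi)$. If $m<m^*$, then $e_{m^*}(\chi)\le2e_{m^*-1}(\chi)<2\bar d_{m^*-1}\le2\bar d_m$. The claim follows with $c_1=42^2c_0$.
\end{proof}

\section{Proofs of Sections~\ref{sec:KI} and~\ref{sec:A}}

We work on $\mathcal E$. Apply Theorem~\ref{thm:conc}(b) at a minimiser of $\tau_m$, and use $\sqrt{c_1\beta_m\chi}\le\chi/4+c_1\tau_m$. Under (WSC) this gives
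\begin{equation}\label{eq:mult}
\tfrac34\chi(i,j)-\kappa\le\hat\chi(i,j)\le\tfrac54\chi(i,j)+\kappa,\qquad i,j\in[d].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:KI}]
Let $i\in I_a$, and suppose that $\hat\chi(i,j)$ and $\hat\chi(i,l)$ exceed $5\kappa$. By \eqref{eq:mult}, $\chi(j,l)\ge A_{ja}\wedge A_{la}>16\kappa/5$, so $\hat\chi(j,l)>\kappa$. Thus $I\subseteq\hat I$.

Now suppose that $A_{ia}>8\kappa$ and $A_{ib}>8\kappa$ with $a\ne b$. For $j\in I_a$ and $l\in I_b$, \eqref{eq:mult} gives $\hat\chi(i,j)\wedge\hat\chi(i,l)>5\kappa$ and $\hat\chi(j,l)\le\kappa$, so $i\notin\hat I$. Every $i\in\hat I$ therefore has $A_i^{(2)}\le8\kappa$, and hence a unique factor $a(i)$ with $A_{i,a(i)}\ge1-\eta\ge7/8$.

Let $i,i'\in\hat I$. If $a(i)=a(i')$, then $\chi(i,i')\ge7/8$ and $\hat\chi(i,i')\ge17/32$. Otherwise $\chi(i,i')\le2\eta\le1/4$ and $\hat\chi(i,i')\le7/16$. The connected components are thus the $K$ sets $\{i\in\hat I:a(i)=a\}$.
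\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By Theorem~\ref{thm:KI} and \eqref{eq:chi},
\begin{equation}\label{eq:group}
\chi(i,j)\ge A_{ja}\wedge(1-\eta)\ \text{ for all }i\in\hat I_a,\qquad\chi(i,j)=A_{ja}\ \text{ for some }i\in\hat I_a .
\end{equation}

\emph{Proof of (b) and (c).} If $A_{ja}=0$, then $v_{ja}\le\kappa$ by \eqref{eq:mult} and \eqref{eq:group}. If $A_{ja}>3\kappa$, the same two displays give $v_{ja}>\frac94\kappa-\kappa>\kappa$. This proves (b), and (c) follows by counting.

\emph{Proof of (a).} Fix any $m\in[n]$, and write $\beta=c_1\beta_m$ and $\tau=c_1\tau_m$. By Theorem~\ref{thm:conc}(b) and $\hat\chi\ge0$,
\[
(\chi-\sqrt{\beta\chi})_+-\tau\le\hat\chi\le\chi+\sqrt{\beta\chi}+\tau .
\]
The left side is non-decreasing in $\chi$. So \eqref{eq:group} gives
\begin{equation}\label{eq:entry}
|v_{ja}-A_{ja}|\le\sqrt{\beta A_{ja}}+\eta\,\one\{A_{ja}>7/8\}+\tau .
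\end{equation}
By Condition (i), the vector formed by the first two terms has Euclidean norm at most $\sqrt\beta+\eta$ over $a\in[K]$.

We now use the known fact that a simplex constraint acts as a sparsity penalty (see, e.g., \cite{LRS}). Put $x=\hat A_{j\cdot}-A_{j\cdot}$. Since $A_{j\cdot}$ lies in the simplex, the variational inequality of the projection gives
\[
\|x\|_2^2\le\langle v_{j\cdot}-A_{j\cdot},x\rangle\le(\sqrt\beta+\eta)\|x\|_2+\tau\|x\|_1 .
\]
The coordinates of $x$ sum to zero and can be negative only on the support of $A_{j\cdot}$. Hence $\|x\|_1\le2\min\{\sqrt s\|x\|_2,1\}$, and
\[
\|x\|_2\le\sqrt\beta+\eta+2\min\{\sqrt s\,\tau,\sqrt\tau\}.
\]
The function $y\mapsto\min\{\sqrt s\,y,\sqrt y\}$ is concave and vanishes at zero, so it is subadditive. Splitting $\tau=\beta+c_1(\bar d_m+\gamma)$ yields the bound for $\hat A$.

By (b), the error of $\check A$ vanishes off the support of $A$. On the support it is either $|v_{ja}-A_{ja}|$ or at most $3\kappa$. So \eqref{eq:entry} gives $L_2(\check A,A)\le\sqrt\beta+\eta+\sqrt s\,(\tau\vee3\kappa)$.
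\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $\bar d_m\le Bm^{-\rho}$, and $n_*=n/\Lambda\ge1$ because $\tau^*\le1$. The choice $m=\lceil n_*^{1/(\rho+1)}\rceil$ gives $\tau_m\le(B+2)\tau^*$. For $c_3$ large this verifies (WSC), and Theorem~\ref{thm:A}(a) yields the second term of the minimum. The choice $m=\lceil(sn_*)^{1/(2\rho+1)}\rceil$ yields the first term, provided that $m\le n$. If this $m$ exceeds $n$, the first term exceeds one, while $L_2(\hat A,A)\le\sqrt2$.
\end{proof}

\section{Proof of Section~\ref{sec:lower}}

The auxiliary notation of this appendix is independent of the previous ones. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ dominates total variation and does not increase under Markov kernels, and $H^2$ is subadditive over products \cite{Tsy}. We use two facts on Poisson processes.
\begin{itemize}
\item For intensities $h$ and $h'$, the laws satisfy $H^2\le\int(\sqrt h-\sqrt{h'})^2$ \cite[Section 3.2]{Reiss}.
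\item Adding an independent point with density $f$ to a Poisson process $\mathcal N$ of intensity $h>0$ gives a law with density $\sum_{w\in\mathcal N}f(w)/h(w)$ with respect to that of $\mathcal N$. This is Mecke's formula \cite[Theorem 4.1]{LP}.
\end{itemize}
The first family below perturbs only the far tail, in the manner of Hall and Welsh \cite{HW}. The second has no bias at all.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: construction.}
Let $q\ge1$ with $K=2q+2\le s$, let $0<\epsilon\le b\le1/(4q)$, and let $0<y_*<y_0\le\infty$. For $\xi\in\{-1,1\}^q$ put
\[
\theta=\big(b+\xi_1\epsilon,\ b-\xi_1\epsilon,\ \dots,\ b+\xi_q\epsilon,\ b-\xi_q\epsilon,\ \tfrac12-qb,\ \tfrac12-qb\big).
\]
The entries lie in $[0,1/2]$ and sum to one, and the last two are at least $1/4$. Let $\theta(y)=\theta$ for $y\le y_0$. For $y>y_0$, let $\theta(y)$ be the same vector with $\epsilon$ replaced by $0$.

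Let $\Pi_1,\dots,\Pi_K$ be independent Poisson processes on $(0,\infty)$ with intensities $\theta_a(y)$. Give a point $y\in\Pi_a$ the mark $\theta_ay$ if $y\le y_*$, and an independent mark uniform on $[y/2,y]$ otherwise. The marks of $\Pi_a$ form a Poisson process with intensity
\[
w\mapsto\one\{w\le\theta_ay_*\}+\int_w^{2w}\one\{y>y_*\}\,\frac{2\theta_a(y)}{y}\,dy .
\]
The integral vanishes for $w\le y_*/2$ and never exceeds $\ln2$, so this intensity is at most one. Add an independent Poisson \emph{filler} so that marks and filler together form a process $\mathcal N_a$ of intensity one.

Put $W_a=\min\mathcal N_a$ and $W_0=\min\bigcup_a\Pi_a$. These variables are standard exponential. Let $X^{(a)}=1/W_a$ for $a\le K$ and $X^{(j)}=1/W_0$ for $K<j\le d$. The observations are independent copies of this vector.

\emph{Step 2: the process belongs to $\mathcal P$.}
Let $\mu_a(x_0,x_a)$ be the mean number of points of $\Pi_a$ in $(0,x_0]$ whose mark is at most $x_a$. Then
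\[
\P\{W_a>x_a,\ 0\le a\le K\}=e^{-\mu(\mathbf x)},\qquad \mu(\mathbf x)=x_0+\sum_{a=1}^K\{x_a-\mu_a(x_0,x_a)\}.
\]
For the $K+1$ distinct coordinates this gives $C_m(e^{-\mathbf x})=e^{-m\mu(\mathbf x/m)}$, which is positive quadrant dependent. If $x_0\le y_*$, then $\mu_a(x_0,x_a)=\theta_ax_0\wedge x_a$. So $m\mu(\mathbf x/m)=\sum_a(\theta_ax_0\vee x_a)$ for large $m$. Definition~\ref{def:dgp} therefore holds, and $A$ consists of the identity matrix followed by copies of the row $\theta$.

Only the pairs $(W_0,W_a)$ can be biased, since all other pairs are independent or identical. A mark never exceeds its point, so $\mu_a(x,x)=\int_0^x\theta_a(y)\,dy$. Hence $|m\mu_a(x/m,x/m)-\theta_ax|\le\epsilon(x-my_0)_+$. Substituting $u=e^{-x}$ in $D_m$, we get
\[
d_m\le9\int_0^\infty e^{-2x}\epsilon(x-my_0)_+\,dx\le3\epsilon e^{-my_0}\le3\epsilon\Big(\frac{\rho}{my_0}\Big)^\rho .
\]
Thus $d_m\le Bm^{-\rho}$ for all $m$ in each of the following two families:
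\[
\text{(F1)}\quad y_0=\rho(3\epsilon/B)^{1/\rho};\qquad\qquad\text{(F2)}\quad y_0=\infty,\ \ b=1/(4q).
\]

\emph{Step 3: distances between neighbours.}
Let $P_\xi$ be the law of one observation in the construction with $y_*=0$. The two constructions can be coupled so that they agree unless a point of some $\Pi_a$ or of a filler falls in $(0,y_*]$. We may therefore fix $y_*>0$ so small that, for every $\xi$, the law of the sample is within $1/8$ of $P_\xi^{\otimes n}$ in total variation. Let $\xi$ and $\xi'$ differ in one coordinate, say the first, and let $\theta$ and $\theta'$ be the associated rows.

In (F1), compare the marked processes and the fillers, which determine the observation. They differ only for $a\in\{1,2\}$ and on $(0,y_0]$. Each marked process contributes $y_0(\sqrt{b+\epsilon}-\sqrt{b-\epsilon})^2\le2y_0\epsilon^2/b$. The filler intensities are at least $1-\ln2$ and differ by at most $4\epsilon\ln2$. Hence
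\begin{equation}\label{eq:H1}
H^2(P_\xi,P_{\xi'})\le Cy_0\epsilon^2/b .
\end{equation}

In (F2), compare the laws of $(W_0,\mathcal N_1,\dots,\mathcal N_K)$. The law of $W_0$ does not depend on $\xi$, so condition on $W_0=y$. The point $y$ belongs to $\Pi_a$ with probability $\theta_a$, and the remaining points form Poisson processes on $(y,\infty)$. The conditional law of $(\mathcal N_a)_a$ is therefore obtained as follows. Draw independent Poisson processes with intensities
\[
h_a(w)=1-\theta_a\int_w^{2w}\one\{z\le y\}\,\frac2z\,dz\ \in[0.3,1],
\]
whose joint law we call $Q$. Then add a uniform point of $[y/2,y]$ to one of them, whose index is drawn from $\theta$.

We pass from $\theta$ to $\theta'$ in two moves. The first changes the law of the index and keeps $Q$. The two laws have densities $S=\sum_a\theta_aT_a$ and $S'=\sum_a\theta'_aT_a$ with respect to $Q$, where
\[
T_a=\frac2y\sum_{w\in\mathcal N_a\cap[y/2,y]}\frac1{h_a(w)}\in\Big[\frac{2n_a}y,\frac{7n_a}y\Big],\qquad n_a=\#(\mathcal N_a\cap[y/2,y]).
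\]
Under $Q$ the $n_a$ are independent Poisson variables with means in $[0.15y,0.5y]$. Let $\bar n$ be the sum of $n_1$, $n_2$ and the $q-1$ counts $n_a$ with $2<a\le2q$ and $\theta_a=b+\epsilon$. Then $|S-S'|\le14\epsilon(n_1+n_2)/y$ and $S+S'\ge\bar n/(qy)$. With the convention $0/0=0$,
\[
(\sqrt S-\sqrt{S'})^2\le\frac{(S-S')^2}{S+S'}\le C\epsilon^2\,\frac qy\,\frac{(n_1+n_2)^2}{\bar n}.
\]
Given $\bar n$, the sum $n_1+n_2$ is binomial with a success probability $\pi$ such that $\pi\le7/q$ and $\pi\,\E_Q\bar n\le y$. So
\[
\E_Q\frac{(n_1+n_2)^2}{\bar n}\le\pi\min\{1,\E_Q\bar n\}+\pi^2\E_Q\bar n\le\min\{7/q,y\}+7y/q .
\]
The first move thus has $H^2\le C\epsilon^2(\min\{q,1/y\}+1)$.

The second move changes the intensities. It alters $h_1$ and $h_2$ by at most $4\epsilon\ln2$, and only on $(0,y)$, so it has $H^2\le C\epsilon^2y$. Apply the triangle inequality and integrate against $e^{-y}dy$. This gives
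\begin{equation}\label{eq:H2}
H^2(P_\xi,P_{\xi'})\le C\epsilon^2\ln(eq).
\end{equation}

Call a choice of parameters \emph{admissible} if $nH^2(P_\xi,P_{\xi'})\le1/16$ for all neighbours. The sample laws of neighbours are then within $1/4+2/8=1/2$ in total variation.

\emph{Step 4: proof of (a).}
Take an admissible choice. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, any estimator of $\xi$ makes at least $(q/2)(1-1/2)=q/4$ sign errors in expectation, for some $\xi$. It then makes at least $q/8$ errors with probability at least $1/8$.

Given $\hat A$ with $K$ columns, order them so that the top $K\times K$ block is closest to the identity in the maximal row norm. If $L_2(\hat A,A)<1/2$, this is the order that attains the loss. Estimate $\xi_l$ by the sign of $\hat A_{d,2l-1}-\hat A_{d,2l}$, and arbitrarily if the number of columns is wrong. Each wrong sign adds at least $2\epsilon^2$ to the squared error of row $d$. As $\epsilon\sqrt q\le1/4$, we obtain, for some $\xi$,
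\[
\P\{L_2(\hat A,A)\ge\epsilon\sqrt q/2\}\ge1/8 .
\]

Let $s_*=\min\{s,n^{\rho_*}\}$, $q=\max\{1,\lfloor s_*/2\rfloor-1\}$ and $b=1/(4q)$. Then $2q+2\le s$ and $s_*/6\le q\le s_*$. For $c'=c'(\rho,B)$ small enough, \eqref{eq:H1} and \eqref{eq:H2} show that both
\[
\epsilon=c'(s_*n)^{-\rho/(2\rho+1)}\ \text{ in (F1)}\qquad\text{and}\qquad\epsilon=c'(n\ln n)^{-1/2}\ \text{ in (F2)}
\]
are admissible. Both satisfy $\epsilon\le c'/s_*\le b$, because $s_*\le n^{\rho_*}$. Take the larger of the two. It remains to note that
\[
\sqrt{s_*}\,\{(s_*n)^{-\rho/(2\rho+1)}+n^{-1/2}\}\ge\psi .
\]
If $s_*=s$, the left side is the first term of the minimum in \eqref{eq:psi}. If $s_*=n^{\rho_*}$, one of its two summands equals $n^{-\rho_*/2}$.

\emph{Step 5: proof of (b).}
Take $\epsilon=b\le1/8$. All non-zero loadings are then at least $2b$, and neighbours have different collections $\mathcal G$. For an admissible choice, any estimator is therefore wrong with probability at least $1/4$ under one of two neighbours. By \eqref{eq:H1}, the choice $q=1$, $b=c'n^{-\rho/(\rho+1)}$ is admissible in (F1) for $c'$ small. By \eqref{eq:H2}, the choice $q=\lceil C'\sqrt{n\ln n}\rceil$ is admissible in (F2) for a large absolute constant $C'$. It requires $s\ge2q+2$, which holds if $s\ge\sqrt{n\ln n}/c_4$ and $c_4$ is small.
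\end{proof}

\end{document}
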